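# Random Greedy Matchings and Unions of Minimal Vertex Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a network is recorded by monitoring a set of core nodes, the core is a vertex cover of the data. Benson and Kleinberg proposed a simple heuristic for recovering a core whose labels have been lost: run greedy matching in a random order, prune the matched nodes to a minimal vertex cover, and take the union of $N$ such covers. The union is informative only if it stays small. For a core of size $k$, the known bounds on its size are $O(kN)$ and $O(k^2)$.

We determine how fast the union can grow. In every graph its expected size is at most $(1+o(1))\,k\ln N/\ln\ln N$, and the constant $1$ is best possible. The proof rests on a property of random greedy matching in arbitrary graphs: outside a fixed set of $O(k/\varepsilon)$ nodes, any $s$ nodes are all matched with probability at most $\varepsilon^s$. Slow growth is special to graphs. In hypergraphs, the union can grow polynomially in $N$ at rank three and linearly at rank four.

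## 1. Lost cores, repeated sampling, and the size of a union

Communication data is often collected by watching a few accounts and logging everything they send or receive. The watched accounts form the *core* of the resulting graph, and their other correspondents form the *fringe*. Every logged edge touches the core. Benson and Kleinberg [3] observed that reconstructing an unlabeled core is therefore a search for a planted vertex cover.

Their theory concerns $U(k)$, the union of all minimal vertex covers with at most $k$ nodes, which has size $\Theta(k^2)$ in the worst case [5, 6]. Their algorithm, UMVC, computes a different set. It samples $N$ minimal covers by pruning random greedy matchings, and it ranks the union of the samples ahead of all other nodes. With $N=300$, this works well on email and telephone data.

Its success needs an explanation, because a single appearance in a single sample promotes a fringe node, and each sample may contain $k$ fringe nodes. Benson and Kleinberg suggest that the union should grow slowly because any two maximal matchings overlap. Amburg, Kleinberg, and Benson [1] give the same reason when they extend the algorithm to hypergraphs. Overlap, however, only improves the constant in the trivial bound $O(kN)$. To our knowledge, the true rate has not been studied, and nothing better than $O(k\min\{N,k\})$ was known. Other work on planted covers analyzes a different heuristic on random graphs [10].

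**The growth of the union.** We show that the worst-case rate is $k\ln N/\ln\ln N$, including the leading constant. The upper bound needs no assumption on the graph, the core need not be minimal, and an adversary may do the pruning. It also holds when the edges are ordered by independent times with different distributions, as would happen if frequent contacts were given priority. The table lists the largest possible expected size of the union per core node, with $k$ large relative to $N$.

| | Uniform edge order | Independent edge times |
|---|---|---|
| Graphs | $(1+o(1))\ln N/\ln\ln N$ | $(1+o(1))\ln N/\ln\ln N$ |
| Rank 3 | $\Omega(\sqrt N)$ and $O(N)$ | $\Theta(N)$ |
| Fixed rank at least 4 | $\Theta(N)$ | $\Theta(N)$ |

The main step is to control the probability that a whole set of nodes is matched. Random greedy matching goes back at least to Dyer and Frieze [7], and it can be described very precisely under assumptions such as near-regularity; see Keevash [11]. Arbitrary graphs are harder, because one decision can influence distant ones. There, Behnezhad, Hajiaghayi, and Harris [2] control counts of unmatched neighbors through variance bounds, which give polynomially small tails. We need exponentially small probabilities, and we obtain them after discarding an exceptional set of optimal order. In the terminology of [9], the rest of the matched set is *spread*.

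## 2. Tight bounds on the union in arbitrary graphs

Let $G=(V,E)$ have a vertex cover $C$ of size at most $k$, and let $F=V-C$ be the fringe. For $u\in C$, write $\Gamma(u)$ for the set of neighbors of $u$ in $F$. One *round* consists of three steps.

1. Each edge $uv$ receives an independent time $T_{uv}\in[0,1]$ from a distribution without atoms. The distribution may depend on the edge.
2. The edges are scanned in order of time, and an edge is accepted if both endpoints are still unmatched. The set $M$ of matched nodes is a vertex cover.
3. A *pruning rule* selects a minimal vertex cover $X\subseteq M$.

UMVC uses uniform times, so that the edge order is uniformly random, and it prunes the nodes in a uniformly random order. We allow any pruning rule. We perform $N$ rounds with independent, identically distributed draws of the times, obtain covers $X_1,\dots,X_N$, and study
$$Y_N=X_1\cup\dots\cup X_N .$$

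### 2.1. How fast can the union grow?

Every matched fringe node has its own partner in $C$. Hence $|M\cap F|\le k$ and $|Y_N|\le k(N+1)$. The overlap between maximal matchings holds for all edge orders, so we first ask whether randomness is needed.

**Question 1.** *For arbitrary edge orders, must the union grow sublinearly in $N$ before it reaches size $\Theta(k^2)$?*

It need not. Let $H(s,m)$ consist of $m$ disjoint stars with $s$ leaves each, together with $s$ *helpers* that are adjacent to all $ms$ leaves. The centers and helpers form a vertex cover of size $m+s$. If the helpers are first matched to the leaves of one star, then its center stays unmatched, and all of its leaves must belong to $X$. Taking $s=m=k/2$ and choosing a new star in each round gives $|Y_N|\ge kN/2$ for $N\le k/2$.

Randomness without pruning is also insufficient. In $K_{k,n}$ with $n$ large, each matching typically contains $k$ new fringe nodes. This leaves the combination that the algorithm uses.

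**Question 2.** *With both random edge times and pruning, how large can $\mathbb E|Y_N|$ be?*

Pruning enters the answer through a single fact.

**Observation 1.** *If $v\in X\cap F$, then $v\in\Gamma(u)\subseteq M$ for some $u\in C$.*

Indeed, by minimality $v$ has a neighbor $u\notin X$. This neighbor lies in $C$, and all of its neighbors lie in $X$. Since $|M\cap F|\le k$, only sets $\Gamma(u)$ of size at most $k$ can contribute, which recovers a quadratic bound:
$$|Y_N|\le k+k^2. \tag{1}$$

Thus a fringe node survives only as part of an entirely matched neighborhood. Randomness enters through the next theorem, which we prove in Section 2.2.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a non-random set $B\subseteq F$ with $|B|\le \frac{ek}{\varepsilon(1-\varepsilon)}$ such that*
$$\Pr[S\subseteq M]\le\varepsilon^{|S|}\qquad\text{for every } S\subseteq F-B .$$

The order $k/\varepsilon$ cannot be improved. In $K_{k,n}$ with uniform times and $k\le n<k/\varepsilon$, each fringe node is matched with probability $k/n>\varepsilon$, so $B$ must be the whole fringe.

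Together, Observation 1 and Theorem 1 confine the pruned cover to a small fixed set.

**Proposition 1.** *For every $\varepsilon\in(0,1/2]$ and integer $s\ge1$, there is a non-random set $D$ with*
$$|D|\le ks+\frac{ek}{\varepsilon(1-\varepsilon)},\qquad \Pr[X\not\subseteq D]\le k\varepsilon^s,\qquad \mathbb E|X-D|\le ks\varepsilon^s .$$

*Proof.* Take $B$ from Theorem 1 and put $S_u=\Gamma(u)-B$. Let $D$ be the union of $C$, $B$, and all sets $S_u$ with fewer than $s$ nodes. Then $|D|\le ks+|B|$.

By Observation 1, every node of $X-D$ lies in a set $S_u$ with $|S_u|\ge s$ and $S_u\subseteq M$. There are at most $k$ sets $S_u$, and one of size $j$ lies in $M$ with probability at most $\varepsilon^j$. Both $\varepsilon^j$ and $j\varepsilon^j$ are nonincreasing over integers $j\ge1$, so summing over $u$ gives the other two bounds. ∎

**Theorem 2.** *For every graph with a vertex cover of size at most $k$, all time distributions, and every pruning rule,*
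$$\mathbb E|Y_N|\le(1+o(1))\,k\,\frac{\ln N}{\ln\ln N},$$
*where the $o(1)$ term depends only on $N$.*

*Proof.* Applying Proposition 1 to each round gives
$$\mathbb E|Y_N|\le k\Big(s+\frac{e}{\varepsilon(1-\varepsilon)}+Ns\varepsilon^s\Big). \tag{2}$$
Let $L=\ln N$, and for large $N$ choose
$$\varepsilon=\frac{(\ln L)^2}{L},\qquad s=\Big\lceil\frac{L+\ln L}{\ln(1/\varepsilon)}\Big\rceil .$$
Then $s=(1+o(1))L/\ln L$. The second term in the parentheses is $O(L/(\ln L)^2)$, and the third is at most $s/L$. ∎

Inequality (2) also gives explicit numbers. Taking $(\varepsilon,s)=(0.4,9)$ shows that $300$ rounds produce fewer than $22k$ nodes in expectation. Taking $(0.3,14)$ shows that a million rounds produce fewer than $28k$.

Theorem 2 separates the sampled union sharply from $U(k)$. Any number of rounds polynomial in $k$ yields $O(k\log k/\log\log k)$ nodes in expectation. On every graph with $|U(k)|=\Omega(k^2)$, collecting a constant fraction of $U(k)$ requires $\exp(\Omega(k\log k))$ rounds.

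### 2.2. Deadlines and witnesses

For single nodes, Theorem 1 is immediate: at most $k/\varepsilon$ fringe nodes are matched with probability above $\varepsilon$. The difficulty is dependence. When a fringe node is taken, its other neighbors are diverted to the nodes that remain, and these diversions can cascade.

We assign each fringe node a deadline so that cascades among nodes matched before their deadlines die out. We then count witness trees, in the spirit of Moser and Tardos [14], using a recursion familiar from cluster expansions [12]. Throughout, $\eta=\varepsilon/e$. We ignore the probability-zero event that two times coincide or some time equals $1$.

**Deadlines.** Suppose each $v\in F$ has a non-random *deadline* $\sigma_v\in[0,1]$. Call an edge $uv$ with $u\in C$ and $v\in F$ *early* if $T_{uv}<\sigma_v$. Let $L_u$ be the list of fringe endpoints of the early edges at $u$, in order of time. The lists depend on disjoint sets of edges, so they are independent. Define the *load* of $v$ by
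$$\ell(v)=\sum_{u\in C}\sum_{j\ge0}\varepsilon^{j}\,\Pr[v\text{ is entry } j+1\text{ of }L_u].$$

**Lemma 1.** *The deadlines can be chosen so that every load is at most $\eta$, and the set $B=\{v:\sigma_v<1\}$ has size at most $k/(\eta(1-\varepsilon))$.*

*Proof.* The loads are continuous functions of the deadlines because the times have no atoms. Moreover, $\ell(v)$ depends on the deadlines only through the numbers $\min\{\sigma_w,\sigma_v\}$ for $w\in F$, since an edge with time after $\sigma_v$ cannot affect the position of $v$ in any list.

Start with all deadlines at $0$, where all loads are $0$, and raise them together at unit speed. Freeze the deadline of a node as soon as its load reaches $\eta$, and stop at time $1$. By the previous paragraph, the load of a frozen node never changes again. At the end, all loads are at most $\eta$ and every node of $B$ has load exactly $\eta$. Each position in a list holds at most one node, so
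$$\eta|B|\le\sum_{v\in F}\ell(v)\le k\sum_{j\ge0}\varepsilon^j=\frac{k}{1-\varepsilon}.\qquad ∎$$

Let $Z$ be the set of fringe nodes that are matched by early edges.

**Observation 2.** *If $v\in Z$ is matched to $u$, then $v$ occurs in $L_u$ and every earlier entry of $L_u$ belongs to $Z$.*

To see this, let $w$ precede $v$ in $L_u$. The edge $uw$ was rejected while $u$ was unmatched. So $w$ had been matched at some time before $T_{uw}$, and $T_{uw}<\sigma_w$.

**Witnesses.** By a *tree* we mean a finite rooted tree whose levels are labeled alternately by fringe nodes and core nodes, starting with a fringe node at the root. The children of a fringe vertex are unordered and have distinct labels. The children of a core vertex are ordered. Either kind of vertex may be a leaf, and labels may otherwise repeat.

A core vertex labeled $u$, with parent labeled $v$ and children labeled $w_1,\dots,w_j$, *claims* that $L_u$ begins with $(w_1,\dots,w_j,v)$. For a tree $\tau$, let $a(\tau)$ count its core vertices, let $b(\tau)$ count its fringe vertices other than the root, and let $\pi(\tau)$ be the product of the probabilities of its claims.

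A *witness* for $S\subseteq F$ is a family of trees $(\tau_v)_{v\in S}$, with $\tau_v$ rooted at $v$, in which all core labels are distinct and
$$\sum_{v\in S}\big(a(\tau_v)-b(\tau_v)\big)=|S|. \tag{3}$$
The witness *holds* if all of its claims are true.

**Lemma 2.** *If $S\subseteq Z$, then some witness for $S$ holds.*

*Proof.* We grow a forest whose fringe labels form a set $W\subseteq Z$ and whose core labels form a set $A$, with no label used twice. Initially the forest consists of the roots $W=S$, and $A=\varnothing$.

Suppose some $v\in W$ is matched to a node $u\notin A$. Let $v'$ be the *first* entry of $L_u$ that lies in $W$. It exists and is no later than $v$. Add $u$ as a child of $v'$, and add the entries of $L_u$ that precede $v'$, in order, as the children of $u$. These entries are new by the choice of $v'$, and they lie in $Z$ by Observation 2. The claim made by $u$ is true.

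Each step enlarges $A$, so the process stops. At that point the partner of every node of $W$ is in $A$, and every node of $A$ was added as the partner of a node of $W$. The matching is therefore a bijection between $W$ and $A$. The forest has $|A|=|W|$ core vertices and $|W|-|S|$ fringe vertices other than roots, which gives (3). ∎

Attaching $u$ at $v'$, which need not be its partner, ensures that every entry it skips is a new vertex of the forest. These new vertices supply the factors of $\varepsilon$ in the definition of the load.

**Lemma 3.** *If every load is at most $\eta$, then $\Pr[S\subseteq Z]\le\varepsilon^{|S|}$ for every $S\subseteq F$.*

*Proof.* Give a tree $\tau$ the weight $\eta^{\,b(\tau)-a(\tau)}\pi(\tau)$. Let $\Phi_h(v)$ be the total weight of the trees rooted at $v$ that have at most $h$ core vertices on each path from the root. We show by induction that $\Phi_h(v)\le e$ for all $v$. Clearly $\Phi_0(v)=1$.

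To specify a tree rooted at $v$, we choose for each $u\in C$ either no child labeled $u$, or a sequence $w_1,\dots,w_j$ with a tree rooted at each $w_i$. Thus
$$\Phi_{h+1}(v)=\prod_{u\in C}\Bigg(1+\frac1\eta\sum_{j\ge0}\ \sum_{w_1,\dots,w_j}\Pr\big[L_u\text{ begins with }(w_1,\dots,w_j,v)\big]\prod_{i=1}^j\eta\,\Phi_h(w_i)\Bigg).$$
By induction, the innermost product is at most $(\eta e)^j=\varepsilon^j$. Summing the probabilities over $w_1,\dots,w_j$ gives the probability that $v$ is entry $j+1$ of $L_u$. Using $1+x\le e^x$, we get
$$\Phi_{h+1}(v)\le\exp(\ell(v)/\eta)\le e .$$
Letting $h\to\infty$, all trees rooted at $v$ together have weight at most $e$.

The claims of a witness concern distinct lists, so they are independent. The witness therefore holds with probability $\prod_v\pi(\tau_v)$. By (3), this equals $\eta^{|S|}$ times the product of the weights of its trees. Lemma 2 and a union bound now give
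$$\Pr[S\subseteq Z]\le\eta^{|S|}e^{|S|}=\varepsilon^{|S|}.\qquad ∎$$

*Proof of Theorem 1.* Take the deadlines and the set $B$ from Lemma 1. A node of $F-B$ has deadline $1$, so it belongs to $M$ exactly when it belongs to $Z$. Apply Lemma 3. ∎

### 2.3. A matching lower bound

The graphs that answered Question 1 also show that Theorem 2 is tight for UMVC itself. Write $\lambda=\ln N/\ln\ln N$.

**Theorem 3.** *Use uniform times and any pruning rule. Let $g(k,N)$ be the supremum of $\mathbb E|Y_N|$ over graphs with a vertex cover of size at most $k$.*

*(a) If $N\to\infty$ and $k/\lambda\to\infty$, then $g(k,N)=(1+o(1))\,k\lambda$.*

*(b) For all $k\ge2$ and $N\ge16$, we have $g(k,N)=\Theta(k\min\{k,\lambda\})$.*

*Proof.* The upper bounds follow from Theorem 2 and (1), using $|Y_N|\le k(N+1)$ for bounded $N$.

For the lower bounds, fix a star of $H(s,m)$. Consider the event that the first $s$ accepted edges match the helpers to its leaves. With uniform times, each accepted edge is uniform among the edges whose endpoints are both unmatched. After $i$ successful steps there are $(ms-i)(s-i+1)$ such edges, and $(s-i)^2$ of them join a helper to a leaf of our star. The event therefore has probability
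$$\prod_{i=0}^{s-1}\frac{(s-i)^2}{(ms-i)(s-i+1)}=\frac{1}{(s+1)\binom{ms}{s}}\ge(2em)^{-s}.$$
On this event the center stays unmatched, so every pruning rule keeps all $s$ leaves. Taking disjoint copies of $H(s,m)$ gives
$$g(k,N)\ge\Big\lfloor\frac{k}{s+m}\Big\rfloor\, ms\,\Big(1-\exp\big(-N(2em)^{-s}\big)\Big). \tag{4}$$

For (a), fix $\delta\in(0,1)$ and set $s=\lfloor(1-\delta)\lambda\rfloor$ and $m=\lceil s/\delta\rceil$. Then $(2em)^s=N^{1-\delta+o(1)}$ and $k/(s+m)\to\infty$. So the right side of (4) is $(1-o(1))\frac{1-\delta}{1+\delta}k\lambda$. Now let $\delta\to0$.

For (b), set $s=m=\lfloor\min\{k,\lambda\}/2\rfloor$. Since $N\ge16$, we have $\lambda\ge e$ and $\ln\ln N\ge1$. Hence $s\ge1$ and $(2es)^s\le(e\ln N)^{\lambda/2}\le N$. The right side of (4) is then at least $(1-1/e)ks/4$. ∎

### 2.4. Exact recovery when the fringe is lightly loaded

The bounds so far limit the number of false candidates, but they do not promise that the core is found. Lemma 3 gives such a promise under a local condition. Let $d(u)=|\Gamma(u)|$, and imagine that each core node divides one unit of attention equally among its fringe neighbors. We require that no fringe node receive much attention in total.

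**Proposition 2.** *Use uniform times, and suppose that every $v\in F$ satisfies $\sum_{u:\,v\in\Gamma(u)}1/d(u)\le1/11$. Then, for every pruning rule,*
$$\Pr[Y_N\ne C]\le N\sum_{u\in C}2^{-d(u)} .$$

*Proof.* Take $\varepsilon=1/2$ and set all deadlines to $1$. Each $L_u$ is a uniformly random ordering of $\Gamma(u)$, so every load is at most $2/11<1/(2e)$. If a core node $u$ is missing from $X$, then $\Gamma(u)\subseteq M$. By Lemma 3, this has probability at most $2^{-d(u)}$. If no core node is missing, then $X=C$ by minimality. Sum over core nodes and rounds. ∎

The degree test in [3] certifies a core node when its degree exceeds $k$. Under the condition above, $\log_2(kN)+\omega(1)$ fringe neighbors per core node suffice for exact recovery, whatever the edges inside the core may be.

## 3. Faster growth for planted hitting sets

Now let the data be a hypergraph of rank $r$, meaning that edges have at most $r$ nodes, and let the core be a hitting set. The algorithm of [1] builds a greedy matching, prunes its nodes to a minimal hitting set, and takes a union over rounds. We keep the notation $M$, $X$, and $Y_N$. If some hitting set has size at most $k$, then $|Y_N|\le rkN$. In contrast with graphs, this trivial bound can have the right order.

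**Theorem 4.** *There are constants $c,c'>0$ with the following property. For all $N\ge2$ and $k\ge c'2^N$, some hypergraph with a hitting set of size at most $k$ has $\mathbb E|Y_N|\ge ckN$ under every pruning rule. This holds*

*(a) at rank three, with suitable independent times; and*

*(b) at rank four, with uniform times.*

The reason is that an edge of size three can copy a bit, so one random choice can steer the whole matching. Simulating circuits by greedy algorithms is a classical idea [4], and greedy matching in graphs is known to correspond to comparator circuits, which have no fan-out [13]. We combine such a simulation with the decomposition of the hypercube into large induced matchings; see [8].

*Proof.* We build one hypergraph with a hitting set of size $O(2^N)$ and $\mathbb E|Y_N|=\Omega(N2^N)$. Disjoint copies then give the theorem.

For (a), we list the edges in the order in which they are scanned. The first $N$ edges receive uniform times in a common interval. Each later edge receives a uniform time in its own later interval. Say that a node has value $1$ if it is currently unmatched, and value $0$ otherwise.

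*Choosing a direction.* The first edges are $\{o,y_1\},\dots,\{o,y_N\}$. Exactly one is accepted, with a uniformly random index $J$. Afterward $y_j$ has value $1$ exactly when $j\ne J$.

*Broadcasting it.* We use two operations, each applied to nodes that have not been inputs to an earlier operation.

- Given $w$, add new nodes $w',w''$ and the edge $\{w,w',w''\}$. Both new nodes receive the negation of the value that $w$ had.
- Given $w_1,w_2$, add a new node $z$ and the edges $\{w_1,z\},\{w_2,z\}$. Then $z$ receives the NOR of the values that $w_1,w_2$ had.

Applying the first operation twice in succession duplicates a value. We can therefore evaluate any Boolean circuit of fan-in two with a constant number of nodes per input, gate, and output.

The bits $x_J$, for all $x\in\{0,1\}^N$, can be computed with $O(2^N)$ gates. Indeed, if $x'$ is obtained from $x$ by changing coordinate $i$ from $0$ to $1$, then $x'_J=x_J\vee[J=i]$. Let
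$$Q_J=\Big\{x\in\{0,1\}^N:\ \sum_{i\ne J}x_i\text{ is even}\Big\}.$$
For fixed $x$, the indicator of $x\in Q_J$ is either $x_J$ or its negation, according to the parity of $x$. So with $O(2^N)$ nodes we obtain two output nodes $p_x,q_x$ for every $x$, each unmatched exactly when $x\in Q_J$.

*Forcing new nodes into the cover.* For each edge $xy$ of the hypercube, add a new node $v_{xy}$ and the two edges
$$\{p_x,p_y,v_{xy}\},\qquad\{q_x,q_y,v_{xy}\}.$$
The nodes other than the $v_{xy}$ form a hitting set of size $O(2^N)$.

The hypercube edges with both endpoints in $Q_J$ are $2^{N-2}$ disjoint edges, all in direction $J$. For any other hypercube edge, both of its hyperedges are rejected. For an edge $xy$ inside $Q_J$, the first hyperedge is accepted and the second is rejected, and $v_{xy}$ is the only node of the second that is ever matched. Hence $v_{xy}\in X$ under every pruning rule.

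Different values of $J$ force disjoint sets of $2^{N-2}$ nodes. In $N$ rounds, the expected number of distinct values of $J$ is at least $(1-1/e)N$. This proves (a).

For (b), number the time intervals $1,\dots,t$. Replace each edge $f$ of interval $i$ by $\Lambda^{t-i}$ copies $f\cup\{d\}$, each with its own new node $d$, and use uniform times. The same hitting set still works. Only the first copy of $f$ can be accepted, and it is accepted exactly when all nodes of $f$ are unmatched at that moment.

If $f$ belongs to an earlier interval than $f'$, then some copy of $f'$ precedes all copies of $f$ with probability at most $1/\Lambda$. So for large $\Lambda$, the first copies respect the order of the intervals with probability at least $1/2$. Conditioned on this event, $J$ is uniform by symmetry. The same nodes $v_{xy}$ are forced, since the extra node of a rejected copy stays unmatched. Each direction therefore succeeds with probability at least $1/(2N)$ per round, and $\mathbb E|Y_N|\ge(1-e^{-1/2})N2^{N-2}$. ∎

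In the remaining case, rank three with uniform times, the growth can already be polynomial.

**Proposition 3.** *Use uniform times, and prune by scanning $M$ in a uniformly random order and deleting each redundant node. For $4\le N\le k^2$, some hypergraph of rank three with a hitting set of size at most $k$ has $\mathbb E|Y_N|=\Omega(k\sqrt N)$.*

*Proof.* Let $t$ be the largest even integer at most $\sqrt N$. Take $t$ core nodes and, for each pair $p,q$ of them, an edge $\{p,q,v_{pq}\}$ with a new node $v_{pq}$. The greedy matching pairs up all the core nodes.

With probability $\frac23\cdot\frac12$, the pruning order begins with a core node $p$, and its partner $q$ precedes $v_{pq}$. In that case $p$ is deleted. No core node $q'\notin\{p,q\}$ can then be deleted, since $v_{pq'}\notin M$. Thus $q$ is redundant when its turn comes, and $v_{pq}$ is kept.

By symmetry, each $v_{pq}$ belongs to $X$ with probability at least $1/\big(3\binom t2\big)\ge2/(3N)$. Hence $\mathbb E|Y_N|\ge(1-e^{-2/3})\binom t2$. Take $\lfloor k/t\rfloor$ disjoint copies. ∎

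## 4. Discussion

The expectation that UMVC produces a slowly growing union is correct on every graph, and the cause is the combination of its two steps. Pruning keeps a fringe node only when an entire neighborhood has been matched. Random edge times make this exponentially unlikely in the number of neighbors outside a small fixed set. Each step alone permits linear growth, and in hypergraphs the combination does too.

Several questions remain. At rank three with uniform times, the growth per core node lies between $\Omega(\sqrt N)$ and $O(N)$, and we do not know its order. Our linear examples need $k$ exponential in $N$, so the joint dependence on $k$ and $N$ for hypergraphs is also open. Finally, slow growth prevents the algorithm from exploring all of $U(k)$ quickly when that set is large, so it cannot find every minimal core. Proposition 2 gives one sufficient condition for recovery. A condition that accounts for the datasets studied in [3] would complete the explanation of the algorithm's performance.
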